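\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ver}{\varepsilon^{\circ}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PM}{\mathcal{P}^{\mu;\beta}}
\newcommand{\imp}[2]{\medskip\noindent{\bf (#1) $\Rightarrow$ (#2)}}

\title{Private Verification For General Utility Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the utility metrics for which a guess at the true answer can be checked against a differentially private release made before the guess was known. The obstruction is concentration of measure. For linear queries the cost in privacy is an absolutely summing norm, and among counting queries the only obstacles are range queries.
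\end{abstract}

\section{Introduction}

A private release is usually judged by whether it tells the analyst the answer. Kleinberg and Ligett~\cite{KL} showed that this is a severe demand. On a bounded input space, a Lipschitz function can be released to every accuracy only if its image is totally bounded, and this excludes every infinite class of counting queries. Often, however, the analyst arrives with an answer of her own, such as a fitted model or a synthetic database, and only wants to know whether it is close to the truth. For which utility metrics can one release, published in advance, serve to check whatever guess she brings? We show that this is possible exactly when one cannot draw two distant points at random so that every Lipschitz function nearly agrees on them. On every metric space, bounded or not, a single concentration parameter determines the best privacy guarantee at constant failure probability, up to a universal factor. The matching mechanism publishes a Poisson sample of approximately true inequalities.

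Checking can be far cheaper than releasing. Any number $d$ of sensitivity-one queries can be checked to mean absolute error $O(1/\eps)$, although releasing them may require error $\Omega(d/\eps)$. For a linear map between normed spaces, the optimal accuracy is given by an absolutely summing norm. Finally, a class of counting queries can be checked with \emph{pure} differential privacy if and only if its Littlestone dimension is finite.

\section{Definitions}

We work in the framework of~\cite{KL}. Inputs form a metric space $(\X,\rho)$, answers form a metric space $(\Y,\sigma)$, and $f:\X\to\Y$ is $1$-Lipschitz and onto. Neither space need be bounded. Throughout, $\gamma>0$, $0<\delta<1/2$, and $\inf\emptyset=1/0=\infty$.

\begin{definition}
A \emph{mechanism} $\M$ assigns to each $x\in\X$ a probability measure $\M_x$ on some measurable space $\Omega$. It is \emph{$\eps$-differentially private} if $\M_x(A)\le e^{\eps\rho(x,z)}\M_z(A)$ for all $x,z\in\X$ and all measurable $A$.
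\end{definition}

\begin{definition}
A mechanism achieves \emph{$(\gamma,\delta)$-verification} if there are measurable sets $A_y\subseteq\Omega$, for $y\in\Y$, such that every $x\in\X$ satisfies
\[
\M_x(A_{f(x)})\ge 1-\delta,
\qquad\text{and}\qquad
\M_x(A_y)\le\delta\ \text{ whenever }\sigma(f(x),y)>\gamma .
\]
The guess $y$ is \emph{accepted} when the output lies in $A_y$. The \emph{privacy-verification tradeoff} $\ver(\gamma,\delta)$ of $f$ is the infimum of those $\eps>0$ for which some $\eps$-differentially private mechanism achieves $(\gamma,\delta)$-verification.
\end{definition}

\begin{remark}\label{rem:basic}
The tradeoff $\eps^*(\gamma,\delta)$ of~\cite{KL} asks instead for an output within $\gamma$ of $f(x)$ with probability $1-\delta$. Accepting the guesses within $\gamma$ of that output shows that $\ver(2\gamma,\delta)\le\eps^*(\gamma,\delta)$. The difference is the order of quantifiers. Release rejects all bad guesses at once, whereas verification rejects each fixed bad guess with high probability. Thus the accepted guesses form a confidence set with small probability of false coverage, in the sense of Neyman~\cite{Ney}.

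When $f$ is the identity of $(\Y,\sigma)$, verification is automatically tolerant: by privacy, a guess within $1/\eps$ of the truth is accepted with probability at least $1-e\delta$.
\end{remark}

\begin{remark}
The cost of release has been estimated in terms of volumes and packing numbers. Hardt and Talwar~\cite{HT} treat linear queries, and Boedihardjo, Strohmer and Vershynin~\cite{BSV} treat connected spaces with $\rho=\sigma$, as well as ultrametric $\sigma$. In private identity testing, e.g.~\cite{CDK}, the mechanism may depend on the guess. Closest to our question are the private sketches of Kenthapadi et al.~\cite{KKMM} and Stausholm~\cite{Sta}, which estimate Euclidean distances. We know of no earlier characterization of $\ver$.
\end{remark}

\begin{definition}
Let $\G$ be the set of functions $g:\Y\to\R$ such that $g\circ f$ is $1$-Lipschitz. Additive constants play no role, and we always normalize $g$ to vanish at a fixed base point. Then $\G$ is compact under pointwise convergence. A \emph{base measure} is a Radon probability measure $\mu$ on $\G$ that is invariant under $g\mapsto-g$. We write
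\[
d_\mu(y,y')=\int|g(y)-g(y')|\,d\mu(g).
\]
\end{definition}

\begin{definition}
Given a base measure $\mu$ and $\beta>0$, the \emph{Poisson mechanism} $\PM$ draws an exponential variable $T$ of rate $\beta$ and an independent Poisson process on $\G\times\R$ with intensity $\beta\,d\mu\,dt$. On input $x$ it outputs the points $(g,t)$ of the process that satisfy
\[
t\ge g(f(x))-T .
\]
We read $(g,t)$ as the claim ``$g$ of the true answer is at most $t$.'' For a guess $y$, let $N(y)$ be the number of published points with $t<g(y)$, that is, the number of claims that $y$ violates.
\end{definition}

The shared slack $T$ is in the spirit of the sparse vector technique~\cite{DNRRV}, and the construction was suggested by letting the dimension grow in the $K$-norm mechanism~\cite{HT} for a cube. Its basic properties are proved in the Appendix.

\begin{theorem}\label{thm:poisson}
The mechanism $\PM$ is $2\beta$-differentially private. On input $x$, we have $\Pr[N(f(x))\ge k]=2^{-k}$ for every integer $k\ge0$, and every guess $y$ satisfies
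\[
N_0(y)\le N(y)\le N_0(y)+N(f(x)),
\]
where $N_0(y)$ is a Poisson variable of mean $\beta\,d_\mu(f(x),y)/2$.
\end{theorem}

\begin{example}\label{ex:l1}
Let $f=(f_1,\dots,f_d)$ consist of arbitrary $1$-Lipschitz real queries, and let $\sigma(y,y')=\frac1d\|y-y'\|_1$. If $\mu$ is uniform on the coordinate functions and their negatives, then $d_\mu=\sigma$. Take $\beta=\eps/2$. By the Poisson tail bound, with probability $1-\delta$ the number $4N(y)/\eps$ estimates $\sigma(f(x),y)$ to within
\[
O\Big(\sqrt{\sigma(f(x),y)\ln(1/\delta)/\eps}+\ln(1/\delta)/\eps\Big),
\]
whatever the value of $d$. In contrast, when $f$ is the identity on $\X=\ell_\infty^d$, the packing argument of~\cite{HT} shows that release requires error $\Omega(d/\eps)$.
\end{example}

\section{A concentration criterion for verification-compatibility}

An infinite family of separated answers makes release impossible, because one output distribution cannot give weight to all of them. That argument says nothing about verification, where a single output may accept many distant guesses. What takes its place? In this section we identify the obstruction and show that, in its absence, Poisson mechanisms are nearly optimal.

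\begin{definition}
The function $f$ is \emph{verification-compatible} if $\ver(\gamma,\delta)<\infty$ for all $\gamma,\delta$. The space $(\Y,\sigma)$ is verification-compatible if its identity map is. By composition, this is equivalent to compatibility of every $1$-Lipschitz function onto $\Y$.
\end{definition}

\begin{definition}
A pair $(y,y')$ is \emph{$\gamma$-far} if $\sigma(y,y')>\gamma$. A base measure $\mu$ is \emph{uniformly separating} if, for every $\gamma$, the infimum of $d_\mu$ over $\gamma$-far pairs is positive. The \emph{concentration modulus} of $f$ is
\[
\kappa(\gamma)=\inf_\nu\ \sup_{g\in\G}\ \E_{(y,y')\sim\nu}|g(y)-g(y')|,
\]
where $\nu$ ranges over finitely supported distributions on $\gamma$-far pairs.
\end{definition}

\begin{example}
Let $f$ be an identity map. An infinite set with all distances equal to $1$ is not totally bounded, but a random $\{0,1\}$-valued function shows that $\kappa\ge1/2$. The unit sphere of $\ell_2$ has $\kappa(\gamma)=0$ for $\gamma<1$. To see this, draw two independent points of the unit sphere of $\R^n$, condition on their distance exceeding $1$, and round them to a fine net. L\'evy's inequality gives $\E|g(y)-g(y')|=O(n^{-1/2})$ for every $g\in\G$.
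\end{example}

\begin{remark}
The distances $d_\mu$ are the dominated $\ell_1$ metrics of Matou\v{s}ek and Rabinovich~\cite{MR}. Their duality with $\kappa$ is a single-scale form of the Pietsch domination theorem for Lipschitz maps, due to Farmer and Johnson~\cite{FJ}. The identity~\eqref{eq:gumbel} below is known in extreme value theory~\cite{CNP}. Our contribution in the next theorem is the equivalence of these objects with private mechanisms.
\end{remark}

\begin{theorem}\label{thm:main}
Suppose that $f$ is injective, or is a linear map between normed spaces. The following are equivalent:
\begin{enumerate}
\item $f$ is verification-compatible;
\item There is one base measure $\mu$ such that, for all $\gamma,\delta$, some $\PM$ achieves $(\gamma,\delta)$-verification;
\item There is a uniformly separating base measure;
\item $\kappa(\gamma)>0$ for every $\gamma$.
\end{enumerate}
Moreover, whether or not these conditions hold,
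\begin{equation}\label{eq:main}
\frac{2\ln(2-2\delta)}{\kappa(\gamma)}\ \le\ \ver(\gamma,\delta)\ \le\ \frac{16\ln(1/\delta)}{\kappa(\gamma)} .
\end{equation}
The upper bound is valid for every $f$.
\end{theorem}

\begin{proof}
A scale $\gamma$ with no far pairs has $\kappa=\infty$ and $\ver=0$, and we ignore such scales.

\imp{2}{1} This is the privacy guarantee in Theorem~\ref{thm:poisson}.

\imp{3}{2} Suppose that $d_\mu\ge c>0$ on $\gamma$-far pairs. Put $\beta=8\ln(1/\delta)/c$ and $k=\lceil\log_2(1/\delta)\rceil$, and accept $y$ when $N(y)<k$. The true answer is rejected with probability $2^{-k}\le\delta$. If $\sigma(f(x),y)>\gamma$, then Markov's inequality gives
\[
\Pr[N(y)\le k-1]\le 2^{k-1}\,\E\,2^{-N_0(y)}
=2^{k-1}e^{-\beta d_\mu(f(x),y)/4}\le\delta^{-1}\delta^2=\delta .
\]

\imp{4}{3} Apply Lemma~\ref{lem:minimax} in the Appendix to the continuous functions $g\mapsto|g(y)-g(y')|$ on $\G$, indexed by $\gamma$-far pairs, and symmetrize the resulting measure. This gives a base measure $\mu_\gamma$ with $d_{\mu_\gamma}\ge\kappa(\gamma)$ on all such pairs. Then $\sum_{i\ge1}2^{-i}\mu_{1/i}$ is uniformly separating. Using $\mu_\gamma$ and $c=\kappa(\gamma)$ in the preceding step also proves the upper bound in~\eqref{eq:main}. So far we have used neither injectivity nor linearity.

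\imp{1}{4} It suffices to prove the lower bound in~\eqref{eq:main}. Under either hypothesis on $f$,
\[
\rho_f(y,y')=\inf\{\rho(x,x') : f(x)=y,\ f(x')=y'\}
\]
is a metric on $\Y$, and $\G$ consists of its $1$-Lipschitz functions. Let $\M$ be $\eps$-differentially private and achieve $(\gamma,\delta)$-verification. Fix $\nu$, and let $F\subseteq\Y$ be the finite set of points occurring in its support. Let $q_x$ be the distribution, on input $x$, of the set $S\subseteq F$ of accepted guesses in $F$.

We first make this distribution depend only on $f(x)$. If $f$ is injective, put $p_{f(x)}=q_x$. If $f$ is linear, the abelian group $\ker f$ has a translation-invariant mean on its bounded functions, and we let $p_{f(x)}(S)$ be the mean of $u\mapsto q_{x+u}(S)$. By invariance this does not depend on the choice of preimage $x$. Means preserve finite sums and inequalities. So in both cases each $p_y$ is a probability distribution, and
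\begin{equation}\label{eq:ratio}
p_y(S)\le e^{\eps\rho_f(y,y')}p_{y'}(S).
\end{equation}
For a $\gamma$-far pair in $F$, the event $y\in S$ has probability at least $1-\delta$ under $p_y$ and at most $\delta$ under $p_{y'}$. Hence the total variation distance $\mathrm{TV}(p_y,p_{y'})$ is at least $1-2\delta$.

For each $S$ in the common support of the $p_y$, draw an independent exponential variable $E_S$ of rate $1$, and define
\[
Z_y=\min_S\frac{E_S}{p_y(S)},\qquad g(y)=\frac1\eps\ln Z_y .
\]
By~\eqref{eq:ratio}, $g$ is always $1$-Lipschitz for $\rho_f$. Each $Z_y$ is exponential of rate $1$, while $\min(Z_y,Z_{y'})$ is exponential of rate $\sum_S\max(p_y(S),p_{y'}(S))=1+\mathrm{TV}(p_y,p_{y'})$. Since $|a-b|=a+b-2\min(a,b)$, it follows that
\begin{equation}\label{eq:gumbel}
\E|g(y)-g(y')|=\frac2\eps\ln\big(1+\mathrm{TV}(p_y,p_{y'})\big).
\end{equation}
Averaging over $\nu$, we find a realization of $g$ with $\E_\nu|g(y)-g(y')|\ge\frac2\eps\ln(2-2\delta)$. As $\nu$ was arbitrary, $\kappa(\gamma)$ is at least this large.
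\end{proof}

\begin{remark}
Neither side of~\eqref{eq:main} can be improved by more than a constant factor when $\delta\le1/4$. The identity of $\R$ has $\kappa(\gamma)=\gamma$, and privacy forces $1-\delta\le e^{\eps\gamma}\delta$. The identity of $\ell_\infty^d$ has $\kappa(\gamma)=\gamma/d$ (Example~\ref{ex:norms}), and the $K$-norm mechanism gives $\ver=O(d/\gamma)$ whenever $d\ge\ln(1/\delta)$.

Applied to identity maps, Theorem~\ref{thm:main} settles the question for all utility metrics. For an individual $f$ that is neither injective nor linear, we do not determine $\ver$ up to constants. Theorem~\ref{thm:bounded} does characterize the compatibility of every $f$ on a bounded input space.
\end{remark}

\section{A summability criterion for linear queries}

Let $f$ be a linear map between normed spaces. Write $\|\cdot\|$ for the norm of $\Y$, and $\|v\|_f=\rho_f(0,v)$ for the quotient norm.

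\begin{definition}
Let $\pi(f)\in[0,\infty]$ be the least constant such that all finite sequences $v_1,\dots,v_n\in\Y$ satisfy
\[
\sum_i\|v_i\|\le\pi(f)\,\sup_s\sum_i|s(v_i)|,
\]
where $s$ ranges over the linear functionals on $\Y$ with $|s(v)|\le\|v\|_f$ for all $v$. This is the \emph{absolutely summing norm}~\cite{DJT} of the induced map $\X/\ker f\to\Y$.
\end{definition}

\begin{theorem}\label{thm:linear}
For linear $f$ we have $\kappa(\gamma)=\gamma/\pi(f)$. Consequently
\[
2\ln(2-2\delta)\,\frac{\pi(f)}{\gamma}\le\ver(\gamma,\delta)\le16\ln(1/\delta)\,\frac{\pi(f)}{\gamma}.
\]
\end{theorem}

\begin{proof}
If $\nu$ gives weight $\lambda_i$ to $(y_i,y_i')$, apply the definition of $\pi(f)$ to $v_i=\lambda_i(y_i-y_i')$. The functionals $s$ belong to $\G$, so $\kappa(\gamma)\ge\gamma/\pi(f)$.

For the reverse inequality we linearize; compare~\cite{FJ}. Fix nonzero $v_1,\dots,v_n$ with span $V$, and fix $\gamma'>\gamma$. Let $w=\gamma'v_i/\|v_i\|$, where $i$ is chosen with probability proportional to $\|v_i\|$. Independently, let $y$ be uniform in a ball of radius $R$ in $V$. The pair $(y,y+w)$ is $\gamma$-far. If $g$ is smooth on $V$ and $1$-Lipschitz for $\|\cdot\|_f$, then
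\[
|g(y+w)-g(y)|\le\int_0^1|Dg(y+tw)\,w|\,dt .
\]
The integrand is at most $\|w\|_f$. For each of the finitely many values of $w$, the total variation distance between the laws of $y+tw$ and $y$ tends to $0$ as $R\to\infty$, uniformly in $t\in[0,1]$. By the Hahn--Banach theorem, each $Dg(y)$ extends to an admissible functional $s$. Therefore
\[
\E|g(y+w)-g(y)|\le\E|Dg(y)\,w|+o(1)
\le\gamma'\,\frac{\sup_s\sum_i|s(v_i)|}{\sum_i\|v_i\|}+o(1),
\]
uniformly in $g$. Mollification extends this bound to all $g\in\G$. Rounding $y$ to a fine finite net changes the left side by an arbitrarily small amount, again uniformly in $g$. Letting $R\to\infty$ and $\gamma'\to\gamma$, and optimizing over the $v_i$, gives $\kappa(\gamma)\le\gamma/\pi(f)$.
\end{proof}

\begin{example}\label{ex:norms}
The identity of $\ell_2^d$ has $\pi=\Theta(\sqrt d)$, and the identity of $\ell_\infty^d$ has $\pi=d$. The lower bounds come from the standard basis, and the upper bounds from a random unit functional and a random coordinate, respectively. At constant $\delta$, release costs $\Theta(d/\gamma)$ in both spaces~\cite{HT,BSV}. Between Hilbert spaces, the absolutely summing operators are the Hilbert--Schmidt operators~\cite{DJT}, so these are exactly the verification-compatible ones.
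\end{example}

\section{A combinatorial criterion for counting queries}

Blum, Ligett and Roth~\cite{BLR} proved that range queries on a continuous domain cannot be released privately, and the compactness criterion of~\cite{KL} was devised to explain why. That criterion does not single out range queries, since it rejects point queries just as firmly. We show that verification does single them out.

Let $\HH$ be a nonempty class of predicates $h:U\to\{0,1\}$. Let $\X$ be the set of finitely supported distributions on $U$, with the total variation metric. Put $f(x)=(\E_{u\sim x}h(u))_{h\in\HH}$, and give $\Y=f(\X)$ the supremum metric. If $\HH$ is infinite, then point masses give infinitely many answers at mutual distance $1$, so release is impossible.

\begin{definition}
A \emph{ladder} of length $n$ consists of $u_1,\dots,u_n\in U$ and $h_1,\dots,h_n\in\HH$ such that $h_j(u_i)=1$ exactly when $i\le j$. It is a copy of the one-sided range queries on $n$ points.
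\end{definition}

\begin{definition}
Let $V$ be a class of functions with values in a finite set. Consider complete binary trees in which each internal node is labelled by a point of the domain, and its two outgoing edges by distinct values. Such a tree is \emph{shattered} if every branch is realized by a member of $V$. The \emph{Littlestone dimension} $\ell(V)$ is the supremum of the depths of shattered trees, with $\ell(\emptyset)=-1$.
\end{definition}

We use three standard facts about $\{0,1\}$-valued classes.
\begin{itemize}
\item A class has finite Littlestone dimension if and only if its ladders have bounded length (Shelah; see~\cite{ABLMM}).
\item For a class of Littlestone dimension at most $v$, a deterministic online algorithm predicts the values of any unknown member, along any sequence of points, with at most $v$ mistakes~\cite{Lit}.
\item If $\HH$ has VC dimension at most $v$, where $v\ge1$, and $0<\eta<1$, then there is $m=O(v/\eta^2)$ such that every $y\in\Y$ is within $\eta$ of $f(x)$ for some $x$ that is uniform on a multiset of $m$ points~\cite{LLS}.
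\end{itemize}

\begin{theorem}\label{thm:counting}
For counting queries, the following are equivalent:
\begin{enumerate}
\item $f$ is verification-compatible;
\item $(\Y,\sigma)$ is verification-compatible;
\item For every $\gamma$ there are $L<\infty$, $\tau>0$ and a cover of $\Y$ by sets of diameter at most $\gamma$, such that each point lies in at most $L$ of the sets and each ball of radius $\tau$ lies inside one of them;
\item The ladders of $\HH$ have bounded length; equivalently, $\ell(\HH)<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both spaces have diameter at most $1$, so we may assume $\gamma<1$.

\imp{2}{1} Compose the mechanism for $\Y$ with $f$.

\imp{3}{2} By Theorem~\ref{thm:main} it suffices to show that the identity of $\Y$ satisfies
\begin{equation}\label{eq:cover}
\kappa(\gamma)\ge\frac{1}{16\theta},\qquad\text{where }\theta=\frac{\ln(8L)}{\tau}.
\end{equation}
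We use exponential shifts, as in~\cite{MPX}. Fix $\nu$, and keep only the finitely many sets $O_s$ of the cover that contain a point occurring in its support. Let $b_s(y)=\min\{\tau,\sigma(y,\Y\setminus O_s)\}$, and let the $G_s$ be independent exponential variables of rate $\theta$. The random function
\[
g=\max_s\big(b_s+\min\{G_s,\tau\}\big)
\]
is $1$-Lipschitz. For $y$ occurring in the support of $\nu$, put $Z_y=\max_{s:\,y\in O_s}(b_s(y)+G_s)$. Some $s$ has $b_s(y)=\tau$, while the sets not containing $y$ contribute at most $\tau$ to the maximum defining $g(y)$. Hence $g(y)=Z_y$ except with probability $Le^{-\theta\tau}=1/8$.

The density of $Z_y$ at $t$ is at most
\[
\theta\sum_s\Pr[b_s(y)+G_s>t]\prod_{s'\ne s}\Pr[b_{s'}(y)+G_{s'}\le t]\le\theta,
\]
where the indices range over the sets containing $y$; the sum is the probability that exactly one term exceeds $t$. A $\gamma$-far pair lies in no common set, so $Z_y$ and $Z_{y'}$ are independent, and $\Pr[|Z_y-Z_{y'}|<1/(8\theta)]\le1/4$. Thus $|g(y)-g(y')|\ge1/(8\theta)$ with probability at least $1/2$. Averaging over $\nu$ proves~\eqref{eq:cover}.

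\imp{4}{3} Reversing a ladder exchanges the roles of points and predicates, so the dual class $\{h\mapsto h(u):u\in U\}$ has finite Littlestone dimension. A set shattered in the VC sense carries a ladder, so $\HH$ has finite VC dimension. Let $v\ge1$ bound both numbers. Put $\eta=\gamma/4$ and take $m$ as in the third fact above. Let $\F$ be the set of answers $f(x)$ with $x$ uniform on a multiset of $m$ points. Its members are functions from $\HH$ to $\{0,\frac1m,\dots,1\}$.

We first bound $\ell(\F)$. Suppose that $\F$ shatters a tree of depth $r$. For each branch, choose points $u_1,\dots,u_m$ realizing it. Run the online algorithm for the dual class on each $u_i$ along the branch, and record the $m$ sets of times at which it errs. This record determines the branch: at a node labelled $h$, the predictions and the record give every $h(u_i)$, hence their average, hence the next edge. So $2^r\le(r+1)^{vm}$, and $\ell(\F)\le D$ for a positive integer $D=O(vm\log(2vm))$.

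Lemma~\ref{lem:core} in the Appendix now assigns to each nonempty $V\subseteq\F$ a rank $r(V)\in\{0,\dots,D\}$ and a nonempty finite set $C(V)$ of functions on $\HH$. Let $\tau=\eta/(2D+2)$, and for $0\le j\le2D+2$ define the nonempty classes
\[
W_j(y)=\{a\in\F:\|a-y\|_\infty\le\eta+j\tau\}.
\]
For each function $s$ on $\HH$, let
\[
O_s=\{y\in\Y : s\in C(W_j(y))\text{ for some odd }j\}.
\]
By part~(a) of the lemma, each point lies in at most $L=(D+1)(2Dm+1)^D$ of these sets. By part~(b), $\|s-y\|_\infty\le2\eta$ for all $y\in O_s$, so $O_s$ has diameter at most $\gamma$.

Finally, fix $y$. The $D+2$ ranks $r(W_j(y))$ with $j$ even are nondecreasing, so $r(W_{j-1}(y))=r(W_{j+1}(y))$ for some odd $j$. If $\sigma(y,y')\le\tau$, then
\[
W_{j-1}(y)\subseteq W_j(y')\subseteq W_{j+1}(y).
\]
By part~(c) all three ranks agree, and $C(W_{j-1}(y))\subseteq C(W_j(y'))$. So for any $s\in C(W_{j-1}(y))$, the ball of radius $\tau$ about $y$ lies in $O_s$.

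\imp{1}{4} Let $\M$ be $\eps$-differentially private and achieve $(1/2,1/4)$-verification. Fix an input $x_0$, and let $p_x$ be the density of $\M_x$ with respect to $\M_{x_0}$. Since $\X$ has diameter at most $1$, for each $x,z$ privacy gives
\begin{equation}\label{eq:density}
p_x\le e^\eps
\quad\text{and}\quad
|p_x-p_z|\le e^\eps\big(1-e^{-\eps\rho(x,z)}\big)\le\eps e^\eps\rho(x,z)
\quad\text{almost everywhere.}
\end{equation}
If $\sigma(f(x),f(z))=1$, then verification gives $\|p_x-p_z\|_2\ge\|p_x-p_z\|_1\ge1$.

Suppose that there are ladders of every length $n$, and fix $k$. For an increasing $k$-tuple $a$ in $\{1,\dots,n\}$, let $\Phi_n(a)=p_x\in L_2(\M_{x_0})$, where $x$ is uniform on the points $u_{a_1},\dots,u_{a_k}$ of the $n$th ladder. Changing one entry of $a$ moves $\Phi_n(a)$ by at most $c=\eps e^\eps/k$. If $a_k<b_1$, then the predicate $h_{a_k}$ shows that the two answers are at distance $1$, so $\|\Phi_n(a)-\Phi_n(b)\|_2\ge1$.

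Pass to a subsequence of $n$ along which all the inner products $\langle\Phi_n(a),\Phi_n(b)\rangle$ converge. The limit is a bounded positive semidefinite kernel on the increasing $k$-tuples of positive integers. It is therefore the Gram kernel of a bounded map $\Phi$ into a Hilbert space, and $\Phi$ satisfies the same two distance bounds. Lemma~\ref{lem:hamming} gives $1\le c\sqrt{8k}=\eps e^\eps\sqrt{8/k}$, which is false for large $k$.
\end{proof}

\begin{remark}
The proof gives $\ver(\gamma,\delta)=\widetilde O(v^4\gamma^{-5})\ln(1/\delta)$ for the identity of $\Y$, and hence for $f$. Adjacent databases of $n$ records are at distance at most $1/n$ in $\X$. So $\widetilde O(v^4\gamma^{-5})\ln(1/\delta)/\eps_0$ records suffice for verification with the usual pure $\eps_0$-differential privacy, on a universe of any size and with the tolerance described in Remark~\ref{rem:basic}. The impossibility half concerns privacy in the metric $\rho$, which means a per-record parameter of order $1/n$. Littlestone dimension is already known to characterize learning with \emph{approximate} differential privacy~\cite{ABLMM}.
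\end{remark}

\appendix
\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
Let $R(x,u)=\{(g,t):t\ge g(f(x))-u\}$, and let $Q_{x,u}$ be the law of the Poisson process restricted to $R(x,u)$. Fix $x,z$ and put $r=\rho(x,z)$. Since every $g\circ f$ is $1$-Lipschitz, $R(x,u)\subseteq R(z,u+r)$. By the symmetry of $\mu$, the difference of these regions has intensity
\[
\beta\int\big(g(f(x))-g(f(z))+r\big)\,d\mu(g)=\beta r .
\]
It is therefore empty with probability $e^{-\beta r}$, independently of the points in $R(x,u)$. Thus $Q_{z,u+r}(A)\ge e^{-\beta r}Q_{x,u}(A)$ for every event $A$, and
\[
\PM_z(A)\ \ge\ \int_0^\infty\beta e^{-\beta(u+r)}Q_{z,u+r}(A)\,du\ \ge\ e^{-2\beta r}\,\PM_x(A).
\]

Given $T$, the count $N(f(x))$ is Poisson with mean $\beta T$. Hence it equals $j$ with probability $\int_0^\infty e^{-2w}w^j/j!\,dw=2^{-j-1}$. Let $N_0(y)$ count the points with $g(f(x))\le t<g(y)$. It is a Poisson variable, and by symmetry its mean is $\beta\,d_\mu(f(x),y)/2$. All these points are published and counted by $N(y)$. Every other point counted by $N(y)$ has $t<g(f(x))$, and so is counted by $N(f(x))$.
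\end{proof}

The next lemma is a standard form of the minimax theorem.

\begin{lemma}\label{lem:minimax}
Let $(\phi_i)$ be a family of continuous real functions on a nonempty compact Hausdorff space $K$. If every convex combination of them has maximum at least $c$, then some Radon probability measure $\mu$ satisfies $\int\phi_i\,d\mu\ge c$ for all $i$.
\end{lemma}

\begin{proof}
Separate the convex hull of the $\phi_i$ from the open convex set $\{\phi\in C(K):\max\phi<c\}$ by a nonzero functional. This functional is bounded above on the latter set, so it is positive. After scaling it is a Radon probability measure, and its supremum on that set is $c$.
\end{proof}

The following lemma is a multivalued variant of the irreducibility method of Ghazi et al.~\cite{GGKM}, from which we also took the use of interleaved classes in Theorem~\ref{thm:counting}. See~\cite{Lyu,MY} for related ranks, and~\cite{Heg} for the counting step.

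\begin{lemma}\label{lem:core}
Let $\F$ be a class of functions from $\HH$ to a set $B$ of size $m+1$, with $\ell(\F)\le D$. One can assign to each nonempty $V\subseteq\F$ an integer $r(V)\in\{0,\dots,D\}$ and a nonempty set $C(V)$ of functions $\HH\to B$ so that:
\begin{enumerate}
\item[(a)] $|C(V)|\le(2Dm+1)^D$;
\item[(b)] on any set of at most $D+1$ coordinates, each $s\in C(V)$ agrees with some member of $V$;
\item[(c)] if $V\subseteq W$, then $r(V)\le r(W)$, and equality implies $C(V)\subseteq C(W)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $V[s,J]$ for the set of members of $V$ that agree with $s$ on $J\subseteq\HH$. For $0\le r\le D+1$, let
\[
C_r(V)=\{s:\HH\to B\ \mid\ \ell(V[s,J])\ge r\text{ whenever }|J|\le2D+1-r\}.
\]
Then $V\subseteq C_0(V)$ and $C_{D+1}(V)=\emptyset$. Let $r(V)$ be the largest $r$ with $C_r(V)\ne\emptyset$, and put $C(V)=C_{r(V)}(V)$. Part~(b) holds because $2D+1-r(V)\ge D+1$. Part~(c) holds because $C_r(V)$ increases with $V$.

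For~(a), write $r=r(V)$ and $C=C(V)$. By~(b), a tree of depth $D+1$ shattered by $C$ would be shattered by $V$. So $\ell(C)\le D$.

We claim that for every $s:\HH\to B$ there is a set $J$ with $|J|\le2D$ and $|C[s,J]|\le1$. Since $s\notin C_{r+1}(V)$, some $J$ has $|J|\le2D-r$ and $\ell(V[s,J])\le r$. Suppose that $s',s''\in C[s,J]$ differ at $h$. Then $V[s',J\cup\{h\}]$ and $V[s'',J\cup\{h\}]$ both shatter trees of depth $r$. Joining these below a root labelled $h$ gives $\ell(V[s,J])\ge r+1$, a contradiction.

We finish by showing, by induction on $j$, that $|C'|\le(2Dm+1)^j$ whenever $C'\subseteq C$ and $\ell(C')\le j$. This is clear for $j=0$. Let $j\ge1$. For each $h$, at most one value $b$ has $\ell(\{a\in C':a(h)=b\})\ge j$. Let $s(h)$ be that value, or any value if there is none, and take $J$ from the claim. All but at most one member of $C'$ differ from $s$ somewhere on $J$, and so lie in one of at most $2Dm$ classes of dimension at most $j-1$. Hence $|C'|\le1+2Dm(2Dm+1)^{j-1}\le(2Dm+1)^j$.
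\end{proof}

Next is a Hilbert space case of a concentration inequality of Kalton and Randrianarivony~\cite{KR}.

\begin{lemma}\label{lem:hamming}
Let $\Phi$ be a bounded map from increasing $k$-tuples of positive integers to a real Hilbert space. Suppose that tuples differing in one entry have images within distance $c>0$. Then there are tuples $a,b$ with $a_k<b_1$ and $\|\Phi(a)-\Phi(b)\|\le c\sqrt{8k}$.
\end{lemma}

\begin{proof}
Fix a nonprincipal ultrafilter. Extend $\Phi$ to shorter tuples by letting $\Phi(a_1,\dots,a_{j-1})$ be the weak limit of $\Phi(a_1,\dots,a_j)$ as $a_j$ runs along the ultrafilter. By weak lower semicontinuity of the norm, the increment
\[
\Delta_j=\Phi(a_1,\dots,a_j)-\Phi(a_1,\dots,a_{j-1})
\]
has norm at most $c$. It also tends weakly to zero in $a_j$. We can therefore choose $a_1<\dots<a_k$ successively so that $\langle\Delta_j,\Delta_1+\dots+\Delta_{j-1}\rangle\le c^2/2$ for each $j$. Then $\|\Phi(a)-\Phi(\emptyset)\|^2\le2kc^2$. Choose $b$ in the same way, starting above $a_k$, and apply the triangle inequality.
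\end{proof}

Finally, we treat an arbitrary $f$ on a bounded input space, which is the setting of~\cite{KL}. Here pairs of points must be replaced by pairs of priors. Call a pair $(\xi,\zeta)$ of finitely supported distributions on $\X$ \emph{$\gamma$-far} if, for some $y$, $\xi$ is supported on $f^{-1}(y)$ and $\zeta$ is supported on $\{x:\sigma(f(x),y)>\gamma\}$. Put
\[
\bar\kappa(\gamma)=\inf_\nu\ \sup_g\ \E_{(\xi,\zeta)\sim\nu}\big|\E_\xi g-\E_\zeta g\big|,
\]
where $\nu$ ranges over finitely supported distributions on such pairs, and $g$ over $1$-Lipschitz functions on $\X$.

\begin{theorem}\label{thm:bounded}
If $\X$ has diameter at most $1$, the following are equivalent:
\begin{enumerate}
\item $f$ is verification-compatible;
\item $\bar\kappa(\gamma)>0$ for every $\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
As before, we ignore scales with no far pairs.

\imp{1}{2} Take an $\eps$-differentially private mechanism achieving $(\gamma,1/4)$-verification, with densities $p_x$ as in~\eqref{eq:density}. Every $\gamma$-far pair satisfies $\|\E_\xi p_x-\E_\zeta p_x\|_1\ge1$. Fix $\nu$. For almost every $\omega$, the function $x\mapsto p_x(\omega)$ is $\eps e^\eps$-Lipschitz on the finitely many inputs involved in $\nu$, and it extends to $\X$ with the same constant. Averaging over $\omega$ gives $\bar\kappa(\gamma)\ge e^{-\eps}/\eps$.

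\imp{2}{1} Put $c=\bar\kappa(\gamma)$, and normalize the functions $g$ to vanish at a base point, so that $|g|\le1$. Lemma~\ref{lem:minimax} gives a probability measure $\mu$ with $\int|\E_\xi g-\E_\zeta g|\,d\mu\ge c$ for all $\gamma$-far pairs. Regard each input $x$ as the element $g\mapsto g(x)$ of $L_1(\mu)$. For each $y$, the convex hulls of $f^{-1}(y)$ and $\{x:\sigma(f(x),y)>\gamma\}$ are then at distance at least $c$. By the Hahn--Banach theorem, there are a measurable $\phi_y$ with $|\phi_y|\le1$ and a number $t_y$ such that $\int\phi_y(g)g(x)\,d\mu$ is at least $t_y+c/2$ on the first set and at most $t_y-c/2$ on the second.

Publish $n$ independent pairs $(g_i,\,g_i(x)+Z_i)$, where $g_i\sim\mu$ and $Z_i$ is an independent standard Laplace variable. This is $n$-differentially private. Accept $y$ when the average of $\phi_y(g_i)(g_i(x)+Z_i)$ exceeds $t_y$. Each term has variance at most $3$, so Chebyshev's inequality gives $(\gamma,\delta)$-verification once $n\ge12/(\delta c^2)$.
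\end{proof}

\end{document}
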